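# Acceleration of gradient-related descent methods and its limits in impulse noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Many conjugate gradient methods for impulse noise removal owe their convergence to three properties: sufficient descent, directions bounded by a multiple of the gradient, and an Armijo-type decrease. We ask how fast a method with these properties can be if it moves in the span of its gradients. Let the objective be convex with an $L$-Lipschitz gradient and a minimizer within distance $R$, and put $\kappa=LR^2/\varepsilon$, where $\varepsilon$ is the required accuracy. We first treat sums of quasi-self-concordant ridge functions with constant $M$, which include the two-phase functional with the usual smooth potentials. On this class the optimal worst-case number of iterations is $\sqrt\kappa\,(1+MR)^{1/6}$, up to logarithmic factors, whenever $1+MR\leqslant\sqrt\kappa$. No strong convexity is needed. For the Huber potential we construct images, noisy sets and starting points on which every such method has error at least $cLR^2/(N^{9/5}\log N)$ after $N$ iterations, whereas Nesterov's method has error $O(LR^2/N^2)$.

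**KEYWORDS**: two-phase method, conjugate gradient method, sufficient descent, acceleration, lower bound

**MSC2010**: 90C25 90C60 65K05

## INTRODUCTION

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan et al [1] first marks a set $\mathcal N$ of noisy pixels with a median-type filter [2]. In its reduced form [3], it then restores them by minimizing

$$\mathscr F_\alpha(u)=\sum_{i\sim j}\varphi_\alpha(u_i-u_j).\tag{1}$$

The sum runs over the horizontally or vertically adjacent pairs that meet $\mathcal N$, and the pixels outside $\mathcal N$ keep their observed values. Common potentials are $\sqrt{\alpha+t^2}$, $\log\cosh(\alpha t)$ and the Huber function, which equals $t^2/(2\alpha)$ for $|t|\leqslant\alpha$ and $|t|-\alpha/2$ otherwise.

Conjugate gradient and spectral gradient methods for (1) were studied by Cai et al [3], Yu et al [4], and Liu and Li [5]. Wu and Ji [6] modified the method of Hager and Zhang [7] and proved global convergence without strong convexity. Their proof, like many others, rests on the inequalities

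$$g_k^{\mathrm T}d_k\leqslant-c_1\|g_k\|^2,\qquad\|d_k\|\leqslant c_2\|g_k\|,\tag{2}$$

where $g_k=\nabla f(x_k)$ and $d_k$ is the search direction. Together with the Armijo condition, which is part of every Wolfe or Goldstein search, (2) gives

$$f(x_k)-f(x_{k+1})\geqslant\sigma\|g_k\|\,\|x_{k+1}-x_k\|\tag{3}$$

for some $\sigma\in(0,1)$. This is the primary descent condition of Absil et al [8]. We call a step satisfying (3) a *$\sigma$-step*. A sequence of $\sigma$-steps is *$\sigma$-admissible* if $x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\}$ for all $k$. Conversely, for convex $f$, a $\sigma$-step whose direction is scaled to length $\|g_k\|$ satisfies (2) with $c_1=\sigma$, $c_2=1$, and the Armijo condition with constant $\sigma$.

The method of Ref. 6 is admissible, with $\sigma$ depending only on its parameters and on the Lipschitz constant $L$ of $\nabla f$. Indeed, it backtracks from a fixed multiple of $|g_k^{\mathrm T}d_k|/\|d_k\|^2$ until $f$ decreases by $c_3\|x_{k+1}-x_k\|^2$. Every step-size below $|g_k^{\mathrm T}d_k|/((c_3+L/2)\|d_k\|^2)$ passes this test. Hence $\|x_{k+1}-x_k\|\geqslant c\|g_k\|$ by (2), and (3) follows.

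Such methods are designed to be faster than steepest descent. Suppose that $f$ is convex with a minimizer within distance $R$ of $x_0$, and put $\kappa=LR^2/\varepsilon$. Steepest descent reaches $f-f^*\leqslant\varepsilon$ in $O(\kappa)$ iterations, and Nesterov's method in $O(\sqrt\kappa)$ [9]. The published guarantees based on an angle condition are no better than those for steepest descent [10, 11]. Karimi and Vavasis [12] obtain the accelerated rate by switching to Nesterov's steps, without imposing (3). For pure gradient steps, also without (3), the best predetermined step-sizes need about $\kappa^{0.786}$ iterations [13, 14], and adaptive ones can do better [15]. We know of no published result that determines what (3) permits.

In this study we answer this question for the class $\mathcal E(L,M)$ of functions

$$f(x)=\sum_i\varphi_i(a_i^{\mathrm T}x),\qquad\|a_i\|\leqslant1,\quad\varphi_i\in C^3\text{ convex},\quad|\varphi_i'''|\leqslant M\varphi_i'',$$

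that have an $L$-Lipschitz gradient. The condition on $\varphi_i$ is Bach's quasi-self-concordance [16]. The class contains all convex quadratics, logistic regression, and (1) with either of the two smooth potentials above. Put $Q=1+MR$. For every fixed $\sigma\in(0,1)$ we prove the following, where the first two bounds are stated up to powers of $\log\kappa$.

1. If $Q\leqslant\kappa$, a $\sigma$-admissible method that knows $L,M,R,\varepsilon$ needs at most $\sqrt\kappa\,Q^{1/6}$ iterations (Theorem 1).
2. If $Q\leqslant\sqrt\kappa$ and the dimension is unrestricted, no $\sigma$-admissible method does better on $\mathcal E(L,M)$ (Theorem 2).
3. With the Huber potential used in Ref. 6, Nesterov's rate cannot be reached even on the functional (1) itself, in the worst case over images, noisy sets and starting points (Theorem 3).

The algorithm borrows the proximal bundle direction [17] and the finite-difference Hessian products of truncated Newton methods [18]. Its roughly $Q^{2/3}$ rounds correspond to the ball acceleration of Carmon et al [19], which is not subject to (3). The lower bounds combine the staircase and chain constructions of Nemirovski and Yudin [20] and Nesterov [9]. The new point is that (3) forces the chains to be traversed one after another.

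## ALGORITHM AND ITS CONVERGENCE RATE

Let $f\in\mathcal E(L,M)$ and $\kappa\geqslant\max\{3,Q\}$. We rescale so that $L=R=1$, and we enlarge $M$ to $Q$. Thus $\varepsilon=1/\kappa$ and $1\leqslant M\leqslant\kappa$. Put

$$\tau=\frac{c_0(1-\sigma)}{\log^2\kappa},\qquad r=\frac{\tau^{112}}{M},\qquad\lambda=r^{1/3},$$

where the absolute constant $c_0>0$ is small enough for the numerical inequalities below. At the current point $x$ we write

$$g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad B(s)=f(x+s)-f(x)-g^{\mathrm T}s.$$

To *solve* $(I+tH)w=b$ *to accuracy* $\zeta$ means to find $w$ with $\|(I+tH)w-b\|\leqslant\zeta\|b\|$. We describe the method by solves and *moves*. Lemma 1 converts both into ordinary iterations.

**Algorithm 1** ($\mathrm{Local}(\theta,\rho,G)$)

Step 1: If $\|g\|\leqslant G$, or if $f$ has decreased by at least $G\rho$ during this call, stop.

Step 2: If $\rho\leqslant G$ or $\theta\|g\|^2\geqslant2G\rho$, move to $x-\theta g$ and go to Step 1.

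Step 3: For $i=0,1,\dots$, put $t=2^{-i}\rho/\|g\|$ and solve $(I+tH)w=g$ to accuracy $\theta^3$, until $\|g-w\|\leqslant2\theta\|g\|$. Put $G'=\max\{G,(1-\theta^2/6)\|g\|\}$ and move to $x-tw$.

Step 4: If $i\geqslant1$, call $\mathrm{Local}(\theta^{5/2},\theta^{26}\rho,G')$. Go to Step 1.

**Algorithm 2** ($\mathrm{Halve}(G)$). Put $A=\lambda^2/G$, $T=A/(\tau\lambda)$ and $\mu=r\lambda/(\tau^2G)$.

Step 1: If $\|g\|\leqslant G$, stop. Let $\Phi$ be the maximum of the cuts stored in this call and of the tangent planes of $f$ at the start of the call and at the ends of its moves. Compute

$$v=\arg\min_z\Big\{\Phi(z)+\frac{\|z-x\|^2}{2T}\Big\},\quad p=\frac{x-v}T,\quad\Psi=f(x)-\Phi(v)-\frac T2\|p\|^2,$$

and put $\Gamma=\sqrt{2\Psi/T}$ and $a=0$.

Step 2: If $\|g-p\|>\tau^3\|g\|$, go to Step 5. Otherwise solve $(I+\mu H)w=p$ to accuracy $r^2$ and put $e=p-w$.

Step 3: If $\|e\|>\lambda G$, solve $(I+\mu H)u=e$ to accuracy $r^2$, put $q=-r(e-u)/(\mu\|e\|)$, store the cut

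$$z\mapsto f(x)+(g+q)^{\mathrm T}(z-x)-2r^2/\mu,$$

and go to Step 5.

Step 4: If $B(-Aw)\leqslant2\tau AG^2$, put $a=A$. Otherwise find by bisection $a\in(0,A)$ with $\tau aG^2\leqslant B(-aw)\leqslant2\tau aG^2$. Move to $x-aw$.

Step 5: Put $\hat G=\max\{G,(1+\tau^7)\Gamma\}$. While $\|g\|>\hat G$, perform a *stage*: fix $G'=\max\{\hat G,\|g\|/2\}$ and call $\mathrm{Local}(\tau^8,r,G')$ repeatedly until $\|g\|\leqslant G'$. Then go to Step 1.

The complete method runs $\mathrm{Halve}(G)$ for $G=\frac12,\frac14,\dots$, as long as $G\geqslant\varepsilon/4$. We shall see that every move is a $(1-3\tau)$-step.

**Lemma 1** *The method can be carried out by a $\sigma$-admissible sequence that uses only gradients at its iterates and values of $f$ on its search lines. A solve with matrix $I+tH$ costs $O(\sqrt{1+t}\,\log(2/\zeta))$ iterations. A move, or a trial value in Step 4 of Algorithm 2, costs one iteration.*

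*Proof*: Since $0\preceq H\preceq I$, the Chebyshev iteration performs a solve with the stated number of products $Hb$. It is a fixed linear recurrence, so sufficiently accurate products are enough.

For a unit vector $b$ in the span of the earlier gradients, take the two steps $-\eta g/\|g\|$ and $-\eta(g/\|g\|+\tau b)$. The Hessian is $M$-Lipschitz, so the two gradient differences determine $Hb$ with an error that tends to zero with the total length of the short steps taken since $x$. To obtain a trial value $f(y)$, take a step of length $\eta$ towards $y$, so that $y$ lies on the search line. To make a move, step from the current iterate to the end point prescribed from $x$.

As $\eta\to0$, each of these steps has a descent ratio in (3) with limit at least $1-3\tau>\sigma$. The analysis below bounds the number of operations in terms of $\kappa,M,\sigma$. The accuracies, gradient norms, move lengths and trial lengths involved are bounded below in the same terms. Hence one sufficiently small $\eta$ can be fixed in advance. All vectors used are combinations of observed gradients. □

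The next lemma is the only place where the ridge structure is needed.

**Lemma 2** *For all $s$, and all $z$ with $M\|z\|\leqslant1$,*

$$B(z)\leqslant z^{\mathrm T}Hz,\tag{4}$$

$$|z^{\mathrm T}Hs|\leqslant\tfrac12z^{\mathrm T}Hz+3B(s),\tag{5}$$

$$B(s+z)\leqslant9B(s)+2z^{\mathrm T}Hz.\tag{6}$$

*If $M\|z\|\leqslant1/3$, then*

$$B(s)\geqslant z^{\mathrm T}Hs-\tfrac32z^{\mathrm T}Hz,\tag{7}$$

*and there is an affine function $l\leqslant f$ with slope $g+Hz$ and $(f-l)(x+z)\leqslant3M^2\|z\|^2z^{\mathrm T}Hz$.*

*Proof*: The claims add over the ridge terms, and $|a_i^{\mathrm T}z|\leqslant\|z\|$. Thus we may assume that $f$ has one variable and $H>0$. A shift by $u$ changes $f''$ by a factor of at most $\exp(M|u|)$. Hence

$$Hz^2/3\leqslant B(z)\leqslant Hz^2,\qquad|B'(z)-Hz|\leqslant MHz^2.$$

This gives (4), and it gives (5) when $M|s|\leqslant1$. If $M|s|>1$, convexity yields $B(s)\geqslant H|s|/(3M)\geqslant|Hzs|/3$.

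Next, $B(s+z)-B(z)-B'(z)s\leqslant3B(s)$ and $|B'(z)|\leqslant2H|z|$, so (6) follows from (4) and (5). Inequality (7) is (5) applied to $3z$.

Finally, let $H'=f''(x+z)\geqslant H/2$ and $z'=(Hz-B'(z))/H'$. Then $|z'|\leqslant2Mz^2\leqslant1/(3M)$. Applying (7) at $x+z$ with $z'$ gives a minorant of slope $g+Hz$ and gap $\frac32H'z'^2\leqslant3M^2Hz^4$. □

**Lemma 3** *Let $z_0,z_1,\dots$ be joined by $(1-3\tau)$-steps. Suppose that $b_j=f(z_j)-F$ satisfies $b_j\leqslant\nabla f(z_j)^{\mathrm T}(z_j-z^*)$ for all $j$, for some number $F$ and point $z^*$. If $b_j>0$, then*

$$\|z_j-z^*\|\leqslant\|z_0-z^*\|\,(b_0/b_j)^{3\sqrt\tau}.$$

*Proof*: Let $b_{j+1}>0$, and put $s=z_{j+1}-z_j$, $D_j=\|z_j-z^*\|$ and $\gamma=\|\nabla f(z_j)\|$. Then $\gamma\geqslant b_j/D_j$ and

$$\|s\|\leqslant\frac{b_j-b_{j+1}}{(1-3\tau)\gamma}\leqslant\frac{2b_j}{\gamma}.$$

By convexity, $s/\|s\|$ is within $\sqrt{6\tau}$ of $-\nabla f(z_j)/\gamma$. Therefore

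$$D_{j+1}^2\leqslant D_j^2+2\|s\|\big(\sqrt{6\tau}D_j-b_j/\gamma\big)+\|s\|^2\leqslant\big(D_j+\sqrt{6\tau}\|s\|\big)^2.$$

It follows that $D_{j+1}/D_j\leqslant1+3\sqrt\tau\,(1-b_{j+1}/b_j)\leqslant(b_j/b_{j+1})^{3\sqrt\tau}$. □

**Lemma 4** *Let $\theta\leqslant\tau$, $M\rho\leqslant\theta^{14}$ and $X=\rho/G\leqslant4\kappa$. Every move of $\mathrm{Local}(\theta,\rho,G)$ is a $(1-3\theta)$-step from a point with $\|g\|>G$. The call costs at most $3/\theta$ iterations if $X\leqslant1$, and at most $\theta^{-6}\sqrt X$ otherwise.*

*Proof*: A move in Step 2 decreases $f$ by at least $\theta(1-\theta/2)\|g\|^2$. This settles the case $X\leqslant1$. For $X>1$ we use induction. The inner call satisfies the hypotheses, with ratio at most $\theta^{26}X$.

Consider Step 3, and put $\gamma=\|g\|$ and $w(t)=(I+tH)^{-1}g$. The test succeeds once $t\leqslant\theta$, so there are $O(\log(X/\theta))$ trials. Put $s=-tw$ and $w'=g+Hs$. Then $\|w'-w\|\leqslant\theta^3\gamma$ and $\|s\|\leqslant2\rho$. By (4),

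$$f(x)-f(x+s)\geqslant tw^{\mathrm T}w'\geqslant(1-3\theta)\gamma\|s\|.$$

If $i=0$, this decrease is at least $G\rho/2$, so that case occurs at most twice.

Let $i\geqslant1$. The previous trial failed, and $\|g-w(2t)\|\leqslant2\|g-w(t)\|$. Hence $\|g-w(t)\|\geqslant(\theta-\theta^3)\gamma$. Since $\|w(t)\|^2+\|g-w(t)\|^2\leqslant\gamma^2$, we get

$$\|w'\|\leqslant(1-\theta^2/3)\gamma\leqslant(1-\theta^2/6)G'.$$

Also $s^{\mathrm T}Hs\leqslant\|s\|\|w'-g\|\leqslant6\theta\rho\gamma$. Lemma 2 gives a minorant $l$ of slope $w'$ with $(f-l)(x+s)\leqslant72\theta^{29}\rho\gamma$.

Each move of the inner call decreases $f$ by at least $(1-3\theta^{5/2})G'$ times its length. It therefore decreases $f-l\geqslant0$ by at least $\theta^2/10$ times the decrease of $f$. So the inner call decreases $f$ by at most $720\theta^{27}\rho\gamma<G'\theta^{26}\rho$, and it must end with $\|g\|\leqslant G'$.

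Step 3 is reached only if $1<\gamma/G<\sqrt{2X/\theta}$, and a move in Step 2 ends the call. Thus there are $O(\theta^{-2}\log(X/\theta))\leqslant\theta^{-3}$ passes. In each pass, Step 3 costs at most $\theta^{-2}\sqrt X$ iterations, and the inner call costs at most $\max\{3\theta^{-5/2},\theta^{-15}\theta^{13}\sqrt X\}$. Summing gives the bound. □

We now study $\mathrm{Halve}(G)$, started at a point with $\|g\|\leqslant2G$ and $f-f^*\leqslant4G$. A *round* is one pass through Steps 1–5.

In Step 4 we have $\|w-g\|\leqslant2\tau^3\|g\|$, and the decrease is at least $a(g^{\mathrm T}w-2\tau G^2)$. Hence all moves are $(1-3\tau)$-steps from points with $\|g\|>G$, and their total length is at most 5.

In Step 3 put $z=-r(I+\mu H)^{-1}e/\|e\|$. Then

$$\|z\|\leqslant r,\qquad\|Hz\|\leqslant r/\mu,\qquad\|q-Hz\|\leqslant r^3/\mu.\tag{8}$$

By (7), the cut lies below $f$ within distance 10 of $x$. Thus $\Phi=f$ at the start of the call and at the end of every move.

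Since $p\in\partial\Phi(v)$, we have $f(x)-Tg^{\mathrm T}p\leqslant\Phi(v)\leqslant f(x)-T\|p\|^2$. This gives

$$\|p\|^2\leqslant\Gamma^2\leqslant\|g\|^2-\|g-p\|^2.\tag{9}$$

In the next two lemmas we assume that $\Gamma\leqslant3G$ in the present round and in all earlier ones. Then $\hat G\leqslant4G$, and $\|g\|\leqslant4G$ at the start $x$ of the round.

Let $\Phi'$ be the model at the end of the round, and let $v',p'$ be computed from $\Phi'$ with the same centre $x$. Write the resulting increase of the minimum in Step 1 as $\xi TG^2$. Strong convexity of the subproblem and the argument for (9) give $\|p'-p\|\leqslant\sqrt{2\xi}\,G$ and $\|p'\|\leqslant\Gamma$. Let $z_0,\dots,z_J$ be the path of moves in Step 5, and put

$$z^*=x-ap',\quad F=f(x)-a\|p'\|^2,\quad b_j=f(z_j)-F,$$

$$\delta=aG\big(\lambda+\sqrt{2\xi}\big),\quad\beta=\max\{0,-b_J\}.$$

Let $\Psi_+\geqslant0$ be the value of $\Psi$ for the model $\Phi'$ and the centre $z_J$.

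**Lemma 5** *We have $b_j\leqslant2\delta\|\nabla f(z_j)\|$ for $j<J$. There is a point $z'$ with $\|z'-z^*\|\leqslant6\delta$ and $f(z')\leqslant F+8G\delta$. Moreover,*

$$\Psi_+\leqslant\Psi-TG^2\big(\xi/2-27\tau\lambda^2\big)-\tau^7\beta/2.\tag{10}$$

*Proof*: Since $\Phi'(v')\leqslant f(x)-T\|p'\|^2$, convexity gives $\Phi'(z^*)\leqslant F$. The tangent planes at the points $z_j$ lie below $\Phi'$, so Lemma 3 applies. We have $\|z_0-z^*\|\leqslant\delta$, $b_0\leqslant9aG^2$ and $(9/\lambda)^{3\sqrt\tau}\leqslant2$. Hence $b_j>G\delta$ implies $\|z_j-z^*\|\leqslant2\delta$. This proves the first claim, and also $b_J\leqslant8G\delta-\beta$.

The moves in Step 5 are $\sigma'$-steps, with $\sigma'=1-3\tau^8$, from points whose gradient norm exceeds $\hat G$. If $b_i>G\delta\geqslant b_{i+1}$, the move from $z_i$ has length at most

$$\frac{2\delta}{\sigma'}+\frac{\max\{0,-b_{i+1}\}}{\sigma'\hat G}.$$

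The moves after any $z_j$ have total length at most $(b_j-b_J)/(\sigma'\hat G)$. In all cases, therefore,

$$\|z_J-z^*\|\leqslant6\delta+\beta/(\sigma'\hat G).\tag{11}$$

If $\beta=0$, take $z'=z_J$. If $b_0\leqslant0$, take $z'=z_0$. Otherwise stop the polygonal path at the first point $z'$ where $f=F$. A shortened $\sigma'$-step is still a $\sigma'$-step by convexity, so the proof of (11) gives $\|z'-z^*\|\leqslant6\delta$.

Finally, bounding $\Phi'$ below by its supporting plane of slope $p'$ at $v'$ gives

$$\Psi_+\leqslant\Psi-\xi TG^2+f(z_J)-f(x)-p'^{\mathrm T}(z_J-x)=\Psi-\xi TG^2+b_J-p'^{\mathrm T}(z_J-z^*).$$

Since $\Gamma/(\sigma'\hat G)\leqslant1-\tau^7/2$, (11) yields $\Psi_+\leqslant\Psi-\xi TG^2+26G\delta-\tau^7\beta/2$. It remains to note that

$$\frac{26G\delta}{TG^2}\leqslant26\tau\lambda\big(\lambda+\sqrt{2\xi}\big)\leqslant\frac\xi2+27\tau\lambda^2.\qquad\square$$

The following result shows that a long move can be obstructed only if the model improves.

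**Lemma 6** *If the round stores a cut, or if $0<a<A$, then $\xi\geqslant\lambda^2/32$.*

*Proof*: Suppose that a cut is stored, and let $z$ be as in (8). By symmetry of $H$,

$$p^{\mathrm T}Hz=-\frac r{\mu\|e\|}\,e^{\mathrm T}\big(p-(I+\mu H)^{-1}p\big)\leqslant-\frac r\mu\big(\|e\|-3r^2G\big).$$

As $r/\mu=\tau^2G/\lambda$, we get $p^{\mathrm T}q\leqslant-0.9\tau^2G^2$. Since $\|g-p\|\leqslant4\tau^3G$, the vector $d=g+q-p$ satisfies

$$p^{\mathrm T}d\leqslant-0.8\tau^2G^2,\qquad\|d\|\leqslant2\tau^2G/\lambda.$$

The model $\Phi'$ dominates the convex combination of the cut, with weight $\nu$, and the plane of slope $p$ supporting $\Phi$ at $v$. Hence

$$\xi TG^2\geqslant-\frac{2\nu r^2}\mu-\nu Tp^{\mathrm T}d-\frac{\nu^2T}2\|d\|^2\geqslant TG^2\Big(\frac{\nu\tau^2}2-\frac{2\nu^2\tau^4}{\lambda^2}\Big).$$

The choice $\nu=\lambda^2/(8\tau^2)$ gives the claim.

Now let $0<a<A$, and suppose that $\xi<\lambda^2$. Then $\delta\leqslant3a\lambda G\leqslant3r$. Take $z'$ from Lemma 5, and put $s=z'-x$ and $z=z_0-z'$. Then $s+z=-aw$ and $\|z\|\leqslant21r$. Also

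$$B(s)\leqslant ap'^{\mathrm T}(g-p')+32G\delta\leqslant\tau^2aG^2.$$

Since no cut was stored, $\|Hw\|\leqslant2\lambda G/\mu=2\tau^2G^2/r$. The identity $z^{\mathrm T}Hz=-az^{\mathrm T}Hw-z^{\mathrm T}Hs$ and (5) give

$$z^{\mathrm T}Hz\leqslant2a\|z\|\|Hw\|+6B(s)\leqslant90\tau^2aG^2.$$

By (6), $B(-aw)\leqslant189\tau^2aG^2<\tau aG^2$. This contradicts Step 4. □

**Theorem 1** *Let $\sigma\in(0,1)$, and let $f\in\mathcal E(L,M)$ have a minimizer within distance $R$ of $x_0$. Assume that $\kappa=LR^2/\varepsilon\geqslant\max\{3,Q\}$, where $Q=1+MR$. Given $\sigma,L,M,R,\varepsilon$, the method generates a $\sigma$-admissible sequence that reaches $f(x_N)-f^*\leqslant\varepsilon$ with*

$$N\leqslant C_\sigma(\log\kappa)^C\sqrt\kappa\,Q^{1/6}.$$

*Here $C$ is absolute and $C_\sigma$ depends only on $\sigma$.*

*Proof*: Along the moves, as long as $f-f^*>\varepsilon$, Lemma 3 gives $\|x-x^*\|\leqslant\kappa^{3\sqrt\tau}\leqslant2$, and so $f-f^*\leqslant2\|g\|$. Thus each call of Halve starts as assumed above, and the accuracy is reached by the end of the last call. There are $O(\log\kappa)$ calls. Fix one of them.

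We first count its rounds. A round with $a=A$ decreases $f$ by at least $\lambda^2G/2$, so there are at most $8\lambda^{-2}$ such rounds. Suppose that a round jumps from Step 2 to Step 5. It is not the first round, because there $p=g$. The preceding round had a value $\Gamma_-$ with $G<\|g\|\leqslant(1+\tau^7)\Gamma_-$. By (9), $\Gamma^2\leqslant(1-\tau^6/2)\Gamma_-^2$, so the preceding round decreased $\Psi$ by at least $\lambda^2TG^2$. All remaining rounds are covered by Lemma 6.

Initially $\Psi\leqslant2TG^2$. Using (10), and counting each decrease at most twice, we find after $n$ rounds that

$$0\leqslant\frac\Psi{TG^2}\leqslant2+27\tau\lambda^2n-\frac{\lambda^2}{128}\max\{0,n-8\lambda^{-2}\}.$$

This maintains $\Gamma\leqslant3G$ by induction, and it gives $n\leqslant300\lambda^{-2}$. Summing (10) then shows that

$$\sum\xi\leqslant6,\qquad\sum\beta\leqslant6\tau^{-7}TG^2=6\tau^{-8}\lambda G.$$

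Next we count iterations. Gradient norms never exceed 1, so a round has $O(\log\kappa)$ stages. By Lemma 5, a stage decreases $f$ by at most $4G'\delta+\beta$. Each of its calls of Local, except the last, decreases $f$ by at least $G'r$. Since $\delta/r\leqslant2+\xi/\lambda^2$, the stage makes at most

$$9+4\xi/\lambda^2+\beta/(Gr)$$

calls. Hence all rounds together make $O(\tau^{-8}\lambda^{-2}\log\kappa)$ calls. By Lemma 4, each costs at most $\tau^{-48}(1+\sqrt{r/G})$ iterations.

The remaining work in a round obeys the same bound as one such call. Indeed, $\mu\leqslant r/G$. Moreover, $B(-aw)/a$ is nondecreasing and $8G^2$-Lipschitz in $a$, so bisection needs $O(\log(\kappa/\tau))$ values. Up to a power of $1/\tau$, the total is therefore

$$r^{-2/3}\big(1+\sqrt{r\kappa}\big).$$

This is $M^{2/3}+\sqrt\kappa\,M^{1/6}$ up to such a power, and the second term dominates because $M\leqslant\kappa$. □

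If $|\varphi_\alpha'''|\leqslant c\,\varphi_\alpha''$ and $\varphi_\alpha''$ is bounded, then $\mathscr F_\alpha\in\mathcal E(8\sup\varphi_\alpha'',\sqrt2\,c)$. This holds with $c=3/(2\sqrt\alpha)$ for $\sqrt{\alpha+t^2}$, and with $c=2\alpha$ for $\log\cosh(\alpha t)$. For either potential and bounded $R$, Theorem 1 gives Nesterov's bound $\sqrt\kappa$ up to logarithms, uniformly over images and noisy sets.

## LOWER BOUNDS

Both lower bounds come from one counting argument. Let $f$ be differentiable, let $x_0=0$, and let $h$ be a linear function with $|h(x)|\leqslant\|x\|/\ell$. Suppose that some of the coordinates are grouped into $m$ disjoint *chains*, where $m\geqslant15$ and $m\equiv1\pmod{14}$. Each chain consists of $n$ ordered *layers*.

**Lemma 7** *Assume that the following hold for every $j\leqslant m$ at every point with $f(x)\leqslant f(0)$.*

(a) *If $x$ vanishes on the layers $i,\dots,n$ of chain $j$, then $\nabla f(x)$ vanishes on its layers $i+1,\dots,n$. If $x$ vanishes on chain $j$ and $h(x)\leqslant j$, then so does $\nabla f(x)$.*

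(b) *If $x$ vanishes on chain $j$, then $h(x)\leqslant j+2$.*

(c) *If $h(x)\geqslant j+3$ and $x$ vanishes on the last layer of chain $j$, then $\|\nabla f(x)\|\geqslant K$.*

*If also $f(0)-f^*\leqslant\sigma K\ell m/15$, then every $\sigma$-admissible sequence has $h(x_k)\leqslant m$ for all $k<mn/15$.*

*Proof*: Let $k_j$ be the first index with $h(x_k)>j$. We may assume that $k_m$ is finite. By (a) and the span condition, $x_k$ vanishes on chain $j$ for $k\leqslant k_j$, and on its last layer for $k<k_j+n$. By (b), $j<h(x_{k_j})\leqslant j+2$.

Suppose that $k_{j+7}-k_j<n$. At time $k_{j+4}$, the value of $h$ lies in $(j+4,j+6]$. It leaves $[j+3,j+7]$ by time $k_{j+7}$. Until it leaves, the sequence travels a distance of at least $\ell$, by steps that start with gradient norm at least $K$. Hence $f$ decreases by at least $\sigma K\ell$ between $k_j$ and $k_{j+7}$.

Write $m=14b+1$, so that $b\geqslant m/15$. Among the $2b$ values $j=1,8,\dots,m-7$, this can happen for at most $b$. Thus $k_m\geqslant bn$. □

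**Theorem 2** *Let $\sigma\in(0,1)$, let $\kappa=LR^2/\varepsilon$ be sufficiently large in terms of $\sigma$, and assume that $Q=1+MR\leqslant\sqrt\kappa$. In some dimension there is $f\in\mathcal E(L,M)$, with a minimizer within distance $R$ of $x_0$, such that every $\sigma$-admissible sequence with $f(x_N)-f^*\leqslant\varepsilon$ has*

$$N\geqslant c_\sigma\sqrt\kappa\,Q^{1/6}/\log^3\kappa.$$

*Proof*: For every $N$ there is a convex quadratic on which each sequence satisfying the span condition has error at least $3LR^2/(32(N+1)^2)$ at step $N$ (Theorem 2.1.7 in Ref. 9). This settles the case $Q<\log^6\kappa$.

Otherwise take $n=\lceil\sqrt{\kappa/Q}\rceil$, and take $m\equiv1\pmod{14}$ with $m^{3/2}$ of the order $Q/\log^4\kappa$. Then $m^{3/2}\leqslant n^2$. Put

$$\Lambda=1+\log n,\qquad\omega=\frac1{9m^{3/2}\Lambda},\qquad K=\frac{70\Lambda}\sigma.$$

The variables are $x=(t,y_1,\dots,y_m)$ with $t\in\mathbb R$ and $y_j\in\mathbb R^n$. The vector $y_j$ is chain $j$. Let $h(x)=t/\sqrt m$ and $\ell=\sqrt m$, and define

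$$f(x)=V(x)+\sum_{j=1}^m\Big[\psi\big(h(x)-j-y_{j,1}\big)+3Kn^2P(y_j)\Big],$$

$$V(x)=\frac\omega2\|x\|^2-t,\qquad P(y)=\sum_{i=1}^{n-1}\frac{\big(\sqrt{i+1}\,y_{i+1}-\sqrt i\,y_i\big)^2}{2i}.$$

Here $\psi=0$ on $(-\infty,0]$ and

$$\psi''(s)=\frac\omega2\Big[(1+2\omega^{-2})^{\chi(s)}-1\Big],$$

where $\chi$ is a fixed smooth nondecreasing function equal to 0 for $s\leqslant0$ and to 1 for $s\geqslant1$. Thus $\psi''=1/\omega$ on $[1,\infty)$, and $|\psi'''|\leqslant O(\log\kappa)(\psi''+\omega/2)$.

We check that $f$ belongs to the class. Since $\sum_j(h(x)-y_{j,1})^2\leqslant2\|x\|^2$, we can transfer $\frac\omega4(h(x)-y_{j,1})^2$ from $V$ to the $j$th term containing $\psi$. What remains is a convex quadratic, which is a sum of quadratic ridge functions. Also $\nabla^2P\preceq6I$ and $1/\omega\leqslant Kn^2$. Hence $f\in\mathcal E(L_0,M_0)$ with $L_0=O(Kn^2)$ and $M_0=O(\log\kappa)$.

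On the level set $f\leqslant f(0)=0$ we have $V\leqslant0$. There $\|\nabla V\|\leqslant1$ and $\|x\|\leqslant R_0:=2/\omega$. Moreover, $V\geqslant-1/(2\omega)$ everywhere, so $f(0)-f^*\leqslant\sigma K\ell m/15$. Condition (a) is immediate, and (b) follows from $\psi(2)\geqslant1/(2\omega)$.

For (c), suppose that $h(x)\geqslant j+3$, $y_{j,n}=0$ and $\|\nabla f(x)\|<K$. Let $w$ be the gradient of $f-V$ with respect to $y_j$, so that $\|w\|\leqslant2K$. The vector $\nu_i=i^{-1/2}$ lies in the kernel of $P$, and $\|\nu\|^2\leqslant\Lambda$. Thus

$$\psi'\big(h(x)-j-y_{j,1}\big)=-\nu^{\mathrm T}w\leqslant2K\sqrt\Lambda<1/\omega\leqslant\psi'(2),$$

which forces $y_{j,1}>1$. The vector $\phi_i=\sqrt i\,(i-1)/2$ satisfies $\phi_1=0$, $\|\phi\|\leqslant n^2$ and $\phi^{\mathrm T}\nabla P(y)=\sqrt n\,y_n-y_1$. Hence

$$3Kn^2<3Kn^2y_{j,1}=-\phi^{\mathrm T}w\leqslant2Kn^2,$$

a contradiction.

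By Lemma 7, $f(x_k)\geqslant-m^{3/2}$ for $k<mn/15$. The point $t=3m^{3/2}$, $y_j=3m\nu$ shows that $f^*\leqslant-2m^{3/2}$. Finally, for large $\kappa$,

$$L_0R_0^2/m^{3/2}=O_\sigma(n^2m^{3/2}\log^3\kappa)<\kappa,\qquad M_0R_0=O(m^{3/2}\log^2\kappa)\leqslant MR.$$

After rescaling to the given $L$ and $R$, we obtain $N\geqslant mn/15$, which is the claim. □

We now return to the functional minimized in the experiments of Ref. 6. Grey levels are treated as real numbers.

**Theorem 3** *Let $\varphi_\alpha$ be the Huber function with $\alpha=10$, so that $L=8/\alpha$. For every $\sigma\in(0,1)$ and $N\geqslant2$ there are an image, a noisy set and a starting point $u_0$, with values in $[0,255]$, that have the following property. The point $u_0$ lies at a distance $R\in(0,1]$ from a minimizer of (1), and every $\sigma$-admissible sequence from $u_0$ satisfies*

$$\mathscr F_\alpha(u_N)-\min\mathscr F_\alpha\geqslant\frac{c_\sigma LR^2}{N^{9/5}\log N}.$$

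*Proof*: Call a pixel a *node* if both of its coordinates are divisible by 3. The nodes form a coarse grid. Each edge of this grid contains two further pixels, which we call a *link*. The remaining pixels form $2\times2$ cells. Colour the cells dark (value 10) and bright (value 200) like a chessboard. Then each link pixel has one dark and one bright neighbour in the cells.

Let $k$ be large. Choose an odd number $b$ of the order $k^5$, a number $m\equiv1\pmod{14}$ of the order $k^4$, and an integer $s_0$ to be fixed below. In coarse coordinates, and away from the border of the image, form the following graph.

- The *body* is the union of the boundaries of the unit squares in $[0,b]^2$ whose lower left corner has an even coordinate sum.
- For $1\leqslant j\leqslant m$, *wire* $j$ is the boundary of $[b+1,b+1+k^6]\times[2j,2j+1]$.
- The *spring* is the boundary of $[-s_0,0]\times[-1,0]$. It joins $o=(0,0)$ to $o'=(-s_0,-1)$ by two paths, each with $s=3(s_0+1)$ pixel edges.

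Every node of this graph has degree 2 or 4. Let $p_j,q_j$ be the link leading from the body node $a_j=(b,2j)$ to the wire node $w_j=(b+1,2j)$. The noisy set consists of all $p_j,q_j$ and all pixels of the graph except $o'$.

A node of degree 2 has two neighbours outside the graph. Make one of them dark and the other bright. At $a_j$, the pixel $p_j$ replaces the bright neighbour. At $w_j$, the pixel $q_j$ replaces the dark one. These choices do not conflict, because each link pixel touches only one node.

For a small $\eta>0$, give $o'$ the value $100+4m\eta$. Let $u_0$ equal 100 on the body and vary linearly along both paths of the spring. On $p_j$, $q_j$ and wire $j$, let it equal 110, 120 and 130 respectively, each increased by $(j+1)\eta$.

Write $u=u_0+\eta x$. The contributions of a dark and a bright neighbour add to a constant. Also $\varphi_\alpha(t)=t-\alpha/2+(\alpha-t)_+^2/(2\alpha)$ for $t\geqslant-\alpha$. Therefore, on any prescribed bounded set of $x$ and for small enough $\eta$,

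$$\mathscr F_\alpha(u)-\mathscr F_\alpha(u_0)=\frac{\eta^2}\alpha f(x),\tag{12}$$

where $x_{o'}=0$ and

$$\begin{aligned}f(x)={}&-\frac{8m}sx_o+\frac12\sum_{i\sim i'\text{ in the graph}}(x_i-x_{i'})^2\\&+\frac12\sum_{j=1}^m\Big[(x_{a_j}-x_{p_j}-j-1)_+^2+(x_{p_j}-x_{q_j})_+^2+(x_{q_j}-x_{w_j})_+^2\Big].\end{aligned}$$

The linear term and the spring together contribute at least $(x_o^2-8mx_o)/s$. Let $v$ decrease linearly from 1 to 0 along the spring and equal 1 on all other noisy pixels. Then $x^*=4mv$ minimizes $f$, and $f^*=-\Delta$ with $\Delta=16m^2/s$. On the level set $f\leqslant0$, the terms outside the spring sum to at most $\Delta$.

On a $b\times b$ grid, the squared oscillation of a function is at most $O(\log b)$ times the sum of its squared edge differences. This is the effective resistance bound of Ref. 21. It also holds on the body, since the coarse edges missing from the body can be bypassed by three edges each, and subdivision costs a constant factor.

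Choose $s$ to be of the order $m^2\log b$, with a large constant. On the level set, $x$ then oscillates by at most $1/4$ on the body, and each of the positive parts above is at most $1/10$.

We apply Lemma 7 with $h$ equal to the mean of $x$ over the body, and with $\ell=b$. Chain $j$ consists of $p_j$, $q_j$ and wire $j$, layered by the distance from $a_j$. It has $n=3k^6+6$ layers. Conditions (a) and (b) follow from the bounds just obtained.

If $h(x)\geqslant j+3$, the same bounds give $x_{w_j}\geqslant1$. Let $\phi$ be the distance from $w_j$ along wire $j$, extended by zero. If $x$ vanishes on the last layer, then $\phi^{\mathrm T}\nabla f(x)=-2x_{w_j}$. As $\|\phi\|=O(k^9)$, condition (c) holds with $K$ of the order $k^{-9}$. Thus $K\ell m$ is bounded below, whereas $\Delta$ is of the order $1/\log k$. So the last hypothesis of Lemma 7 holds for large $k$.

While $h(x)\leqslant m$ on the level set, we have $x_o\leqslant2m$. Hence

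$$f(x)-f^*\geqslant\Delta/4,\qquad v^{\mathrm T}\nabla f(x)=(2x_o-8m)/s\leqslant-4m/s.$$

For small $\eta$, the point $u_0+\eta x^*$ is a local minimizer of $\mathscr F_\alpha$, and so a global one. By (3) and induction, the scaled path up to and including the first iterate with $h>m$ has length at most $\Delta s\|v\|/(4m\sigma)$. This bound does not depend on $\eta$. We can therefore fix $\eta$ so small that (12) holds near all these iterates and $R=\eta\|x^*\|\leqslant1$.

There are $O(b^2+mn+s)=O(k^{10})$ noisy pixels, so $\|x^*\|^2=O(k^{18})$. By Lemma 7, the error is at least

$$\frac{\eta^2\Delta}{4\alpha}\geqslant\frac{cLR^2}{k^{18}\log k}$$

at every step before $mn/15$, which is of the order $k^{10}$. Taking $k$ to be a sufficiently large multiple of $N^{1/10}$ completes the proof. □

## CONCLUSIONS

Sufficient descent, bounded directions and the Armijo condition are compatible with the accelerated dependence on $\varepsilon$, without strong convexity, on sums of quasi-self-concordant ridge functions. When $1+MR\leqslant\sqrt\kappa$, their cost relative to Nesterov's method is the factor $(1+MR)^{1/6}$, up to logarithms. For the Huber functional, no formula for the conjugate gradient parameter attains the accelerated rate on all instances while keeping these conditions with fixed constants.

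The algorithm uses very short probing steps and exact arithmetic, and we make no claim about its practical speed. The lower bounds do not cover preconditioned directions or methods that violate (3). The noisy sets in Theorem 3 are specially constructed, and we do not claim that its exponent $9/5$ is sharp.
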